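\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{On Optimal Partial Coverings of Convex Bodies\\
and \v{S}id\'ak's Lemma for Log-Concave Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of a convex body can be covered by $N$ caps, each containing at most a proportion $p$ of its volume, if the body and its dimension may be chosen freely? For $N\ge4$ and $p\le 8/(9(N-1))$ we find the exact answer, together with an extremal polytope. In particular, $N\ge 4$ nonoverlapping caps of equal volume fill at most $N/(2N-2)$ of the body. For $p=1/N$ and large $N$, we show that the answer lies between $0.8270$ and $0.8285$. We also prove two correlation inequalities with optimal constants. Under any log-concave probability measure, convex sets of measures $1-p_i\ge1-1/e$ have an intersection of measure at least $\prod(1-ep_i)$. Under any even log-concave probability measure, \v{S}id\'ak's lemma holds for symmetric slabs of all widths once the product of their measures is raised to the power $e$.
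\end{abstract}

\section{Introduction and Main Results}

A \emph{cap} of a convex body is its intersection with a halfspace. This paper is about the following problem.

\begin{question}\label{Q}
Suppose that $N$ caps of a convex body each contain at most a proportion $p$ of its volume. What proportion of the body can they cover together?
\end{question}

We write $V_N(p)$ for the supremum of this proportion over all dimensions, all convex bodies and all such caps.

The corresponding problem for equal balls in space goes back to Erd\H{o}s, Few and Rogers \cite{EFR}. Hoehner and Kur \cite{HK} studied it for $N$ caps of measure $1/N$ on $\mathbb S^{d-1}$. They proved that the optimal proportion tends to $1-e^{-1}$, the value given by random caps, if the caps come in antipodal pairs, $N\to\infty$ and $\ln N=o(\sqrt d)$. Their upper bound comes from the lemma of \v{S}id\'ak and Khatri \cite{Sidak,Khatri}, by which symmetric slabs $S_i$ satisfy $\gamma(\bigcap S_i)\ge\prod\gamma(S_i)$ for the standard Gaussian measure $\gamma$. This inequality extends to symmetric convex sets \cite{Royen} and to centered ones \cite{NT,MNT}. More recently, the regular simplex was shown to be optimal for $N$ Gaussian halfspaces of equal measure \cite{Mulgund} and for $d+1$ equal caps of $\mathbb S^{d-1}$ \cite{JLTW}.

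Hoehner and Kur point out that their argument depends on features of Gaussian measure which volume does not share. Indeed, for the coordinate slabs of an $\ell_q$ ball, \v{S}id\'ak's inequality is reversed \cite{BP}. Cap coverings of general convex bodies and log-concave measures have an extensive theory, from B\'ar\'any and Larman \cite{BL} to Pafis \cite{Pafis}, but its constants depend on the dimension. Two classical facts are dimension-free. One is the union bound $V_N(p)\le Np$. The other is Gr\"unbaum's theorem \cite{Grunbaum}, by which the centroid remains uncovered when $p<1/e$. Neither statement keeps $V_N(1/N)$ away from $1$ as $N$ grows.

Our main result answers Question~\ref{Q} exactly up to a total cap volume of about $8/9$. At total volume one, it determines the asymptotic answer to within $0.0015$.

\begin{theorem}\label{T:main}
Let $N\ge4$. If $0<p\le \frac1{2(N-1)}$, then $V_N(p)=Np$. If $\frac1{2(N-1)}\le p\le\frac8{9(N-1)}$, then
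\begin{equation}\label{E:main}
V_N(p)=1-\frac{\bigl(\sqrt{2N-2}-N\sqrt p\bigr)^2}{N-2}.
\end{equation}
In both ranges, the supremum is attained by a polytope of dimension $N-1$. At $p=1/N$, the right-hand side of \eqref{E:main} is still an upper bound, and
\begin{equation}\label{E:one}
0.8270\ldots=1-6\bigl(1-3^{-1/3}\bigr)^3\le\liminf_{N\to\infty}V_N(1/N)
\le\limsup_{N\to\infty}V_N(1/N)\le2\sqrt2-2=0.8284\ldots
\end{equation}
All of these upper bounds also hold for halfspaces under an arbitrary log-concave probability measure.
\end{theorem}

Thus small caps of total volume one can never come close to tiling a convex body, although they can cover much more than $1-e^{-1}\approx0.632$ of it. For $4\le N\le9$, the value $p=1/N$ lies in the exact range; for example, $V_9(1/9)=6/7$. For $N\ge10$ we do not determine $V_N(1/N)$ exactly (see Conjecture~\ref{C}).

\begin{remark}
The right-hand side of \eqref{E:main} is strictly smaller than $Np$ when $p>1/(2N-2)$; see \eqref{E:identity}. Since caps can be shrunk without creating overlaps, it follows that $N\ge4$ nonoverlapping caps of equal volume fill at most a proportion $N/(2N-2)$ of any convex body. This is sharp. For $N=4$, equality holds for the four corners cut from a cube by an inscribed regular tetrahedron.
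\end{remark}

When the total volume of the caps is large, the uncovered proportion can be exponentially small. Our second result gives the exact exponential rate. Its inequality applies to arbitrary convex sets, and requires neither symmetry nor centering.

\begin{theorem}\label{T:convex}
Let $\mu$ be a log-concave probability measure on $\R^d$, and let $K_1,\dots,K_N$ be convex sets with $p_i:=1-\mu(K_i)\le1/e$. Then
\begin{equation}\label{E:convex}
\mu\Bigl(\bigcap_{i=1}^NK_i\Bigr)\ge\prod_{i=1}^N(1-ep_i).
\end{equation}
The factors are optimal already for caps of convex bodies: for every $0<p<1/e$,
\begin{equation}\label{E:rate}
\lim_{N\to\infty}\bigl(1-V_N(p)\bigr)^{1/N}=1-ep.
\end{equation}
\end{theorem}

For symmetric slabs, no restriction on the measures is needed. The cost of passing from Gaussian measure to all even log-concave measures in \v{S}id\'ak's lemma is exactly an exponent $e$.

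\begin{theorem}\label{T:slabs}
Let $\mu$ be an even log-concave probability measure on $\R^d$, and let $S_1,\dots,S_N$ be symmetric slabs. Then
\begin{equation}\label{E:slabs}
\mu\Bigl(\bigcap_{i=1}^NS_i\Bigr)\ge\prod_{i=1}^N\mu(S_i)^{e}.
\end{equation}
No smaller exponent works for all $d$ and $N$, even for uniform measures on symmetric convex bodies.
\end{theorem}

The upper bounds of Theorem~\ref{T:main} are proved in Section~\ref{S:main}, and inequalities \eqref{E:convex} and \eqref{E:slabs} in Section~\ref{S:corr}. The examples which show sharpness in all three theorems are computed in the Appendix.

\subsection{Notation and Definitions}

A log-concave measure on $\R^d$ will always mean a measure with a log-concave density. A \emph{symmetric slab} is a set $\{x:|\langle x,v\rangle|\le1\}$ with $v\ne0$. We write $t_+=\max\{t,0\}$ and $\one=(1,\dots,1)$. Inequalities between vectors are understood coordinatewise.

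We use three classical results. The first is Pr\'ekopa's theorem \cite{Prekopa}: integrating out some of the variables of a log-concave function leaves a log-concave function. The second is Gr\"unbaum's inequality in its log-concave form (see \cite[Section 5]{LV}): a real random variable $X$ with a log-concave density satisfies $\Pr(X\ge\E X)\ge1/e$. The third is due to Ball \cite{Ball}; for functions which need not be even, see \cite[Section 2.5]{BGVV}.

\begin{lemma}[Ball]\label{L:Ball}
Let $f:\R^n\to[0,\infty)$ be log-concave, integrable, and positive near the origin, and let $q\ge1$. Then the function
\[
x\longmapsto\Bigl(\int_0^\infty f(\rho x)\,\rho^{q-1}\,d\rho\Bigr)^{-1/q}
\]
is positively homogeneous and subadditive.
\end{lemma}

\subsection{Proof Outline}

Write the caps as events $\{Y_i>0\}$, where $Y$ is a log-concave random vector in $\R^N$, and let $F=\Pr(Y\le0)$ be the uncovered proportion. A partial covering is efficient when most points are covered exactly once. We split these points into two classes. Those close to a second cap are compared with the points covered twice, and the others are compared with the uncovered points.

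The caps have no common scale in which to measure closeness. We therefore let each \emph{pair} of caps have its own ratio of scales, which is provided by the following lemma.

\begin{lemma}\label{L:pair}
Let $f$ be a positive, integrable, log-concave function on $\R^2$. There is $r>0$ such that, for every $0<a<1$, each of the wedges
\[
\{y_1>0,\ -ar\,y_1<y_2\le0\},\qquad\{y_2>0,\ -ar^{-1}y_2<y_1\le0\}
\]
has $f$-integral at most $\frac a{1-a}\int_{(0,\infty)^2}f$.
\end{lemma}

The ratios chosen by different pairs need not be compatible. Still, at an uncovered point they decide which of any two caps is the nearer, and at most one cap can win all of its comparisons. This assigns disjoint parts of the uncovered set to the caps. The next lemma compares the part assigned to a cap with the portion of that cap which is far from all the others.

\begin{lemma}\label{L:single}
Let $Y$ have a positive log-concave density on $\R^N$, and let $F=\Pr(Y\le0)$. Fix an index $i$ and numbers $r_l>0$ for $l\ne i$, and set $T=\min_{l\ne i}(-Y_l/r_l)$. Then, for every $a>0$,
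\[
\frac{a}{\Pr(-T<Y_i<0)}\le\frac1{\Pr(0<aY_i\le T)}+\frac{1+a}{F}.
\]
\end{lemma}

Both lemmas follow from Lemma~\ref{L:Ball} in the plane, which is why the dimension plays no role. We obtain Theorem~\ref{T:main} by optimizing $a$ separately for each cap.

For Theorems~\ref{T:convex} and \ref{T:slabs}, we place each set in a one-parameter family, in such a way that the measure of the intersection is log-concave in the parameters. We bound this function above by its tangent exponential, and bound an average of it below by Jensen's inequality. This step is in the spirit of Gurvits's capacity bounds \cite{Gurvits}. For narrow slabs we average over translates instead, a device familiar from \cite{SSZ}. For general convex sets, the family consists of the sublevel sets of a weighted maximum of affine functions. The idea of optimizing such weights appears in the work of Chen, Sim, Sun and Teo on chance constraints \cite{CSST}.

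\section{Discussion}

\paragraph{On the Extremal Bodies:}
Let $x_{(1)}\le\dots\le x_{(N)}$ denote the ordered coordinates of $x\in\R^N$. For an integer $1\le j\le N-1$ and a real number $\kappa\in[j,j+1]$ with $1<\kappa<N$, define
\[
P_{N,\kappa}=\Bigl\{x\in\R^N:\ \sum_{i=1}^Nx_i=1,\quad x_{(1)}+\dots+x_{(j)}+(\kappa-j)x_{(j+1)}\ge0\Bigr\}.
\]
This is a polytope of dimension $N-1$, and the caps $\{x_i<0\}$ leave exactly the standard simplex uncovered. We show in the Appendix that the proportion $p$ in each cap and the uncovered proportion $F$ are
\begin{equation}\label{E:family}
p=\frac j{N-1}\Bigl(1-\frac1\kappa\Bigr)^j,\qquad
F=\binom{N-1}{j}^{-1}\Bigl(\frac N\kappa-1\Bigr)^j.
\end{equation}
By Theorem~\ref{T:main}, these polytopes are optimal for $N\ge4$ and $\kappa\le3$. They also attain the exponential rate \eqref{E:rate}, with $\kappa$ proportional to $N$. This suggests that they answer Question~\ref{Q} in general.

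\begin{conjecture}\label{C}
For all $N,j,\kappa$ as above, the numbers in \eqref{E:family} satisfy $V_N(p)=1-F$. In particular, $V_N(1/N)\to1-6(1-3^{-1/3})^3$.
\end{conjecture}

\paragraph{On the Threshold $p=8/(9(N-1))$:}
This value corresponds to $\kappa=3$. For $\kappa>3$, three caps of $P_{N,\kappa}$ have common interior points. Our proof only examines caps two at a time, so it stops being exact there.

\paragraph{On the Restriction to Slabs:}
Theorem~\ref{T:slabs} does not extend to all symmetric convex sets, whatever the exponent. Consider the uniform measure on the Euclidean unit ball of $\R^n\times\R^n$ and the two cylinders
\[
\{(x,y):\|x\|^2\le\tfrac12-n^{-1/2}\},\qquad\{(x,y):\|y\|^2\le\tfrac12-n^{-1/2}\}.
\]
The variables $\|x\|^2$ and $\|y\|^2$ have the $\mathrm{Beta}(n/2,n/2+1)$ distribution, so the measure of each cylinder tends to a positive limit. However, their intersection has measure at most $(1-2n^{-1/2})^n\to0$. Some condition on the size of the sets, as in Theorem~\ref{T:convex}, is therefore necessary even in the presence of symmetry.

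\section{Proof of Theorem \ref{T:main}}\label{S:main}

The lower bounds are proved in the Appendix, and the upper bound $Np$ is trivial. The remaining upper bounds will follow from a single inequality. Let $Y$ have a positive log-concave density on $\R^N$, and suppose that $\Pr(Y_i>0)\le p$ for all $i$. Put $F=\Pr(Y\le0)$. We claim that, for every $u\ge\max\{F,p/8\}$,
\begin{equation}\label{E:key}
1-F\le Np-\frac{N}{2(N-1)}\Bigl(\sqrt{(N-2)p}-\sqrt u\Bigr)_+^2 .
\end{equation}

\medskip\noindent\emph{Step 1: the ratios.}
Let $M=\#\{i:Y_i>0\}$. For each pair $i<l$, integrate the density of $Y$ over the negative values of all the other coordinates. The result is a positive, integrable, log-concave function of $(y_i,y_l)$. Applying Lemma~\ref{L:pair} to it, we obtain positive numbers $r_{il}$ and $r_{li}=1/r_{il}$. For all $i\ne l$ and all $0<a<1$, they satisfy
\begin{equation}\label{E:wedge}
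\Pr\bigl(M=1,\ Y_i>0,\ Y_l>-ar_{il}Y_i\bigr)\le\frac a{1-a}\Pr\bigl(M=2,\ Y_i>0,\ Y_l>0\bigr).
\end{equation}
Define
\[
T_i=\min_{l\ne i}\frac{-Y_l}{r_{il}},\qquad C_i=\{-T_i<Y_i<0\},\qquad x_i=\frac{\Pr(C_i)}F>0.
\]
On $C_i$ we have $Y_l<r_{il}Y_i<0$ for every $l\ne i$, so $C_i\subset\{Y\le0\}$. Since $r_{il}r_{li}=1$, the inequalities $Y_l<r_{il}Y_i$ and $Y_i<r_{li}Y_l$ exclude each other. The events $C_i$ are therefore disjoint, and
\begin{equation}\label{E:sum}
x_1+\dots+x_N\le1.
\end{equation}

\medskip\noindent\emph{Step 2: the share of one cap.}
Divide each covered point equally among the caps which contain it. This gives
\[
1-F=\sum_{i=1}^Nm_i,\qquad m_i:=\E\bigl[M^{-1};\,Y_i>0\bigr].
\]
Fix $i$ and $a\in(0,1)$, and set
\[
p_i=\Pr(Y_i>0),\qquad s=\Pr(0<aY_i\le T_i),\qquad q=\Pr(Y_i>0,\ M\ge2).
\]
If $T_i<aY_i$, then $Y_l>-ar_{il}Y_i$ for some $l\ne i$. Summing \eqref{E:wedge} over $l$, we get
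\[
p_i-s-q\le\Pr(M=1,\ Y_i>0,\ T_i<aY_i)\le\frac a{1-a}\,q,
\]
that is, $q\ge(1-a)(p_i-s)$. Consequently,
\begin{equation}\label{E:share}
m_i\le p_i-\frac q2\le p_i-\frac{1-a}2(p_i-s)\le p-\frac{1-a}2(p-s).
\end{equation}

\medskip\noindent\emph{Step 3: the choice of $a$.}
Let $x_*=p/(u+2p)$, and define
\begin{equation}\label{E:D}
D(x)=\frac{\bigl(\sqrt{p(1-2x)}-\sqrt{ux}\bigr)^2}{1-x}\quad\text{for }0\le x\le x_*,\qquad D(x)=0\quad\text{for }x\ge x_*.
\end{equation}
We show that $m_i\le p-D(x_i)/2$. This is clear when $x_i\ge x_*$. If $x:=x_i<x_*$, put
\[
R=\sqrt{ux(1-2x)/p},\qquad a=\frac{R+x}{1-x}.
\]
Then $0<R<1-2x$, so $0<a<1$. Moreover, $a-(1+a)x=R$. Lemma~\ref{L:single} gives
\[
\frac1s\ge\frac a{Fx}-\frac{1+a}F=\frac R{Fx}\ge\frac R{ux}.
\]
Hence
\[
(1-a)(p-s)\ge\frac{(1-2x-R)(p-ux/R)}{1-x}=\frac{p(1-2x)+ux-2pR}{1-x}=D(x),
\]
and \eqref{E:share} yields the required bound on $m_i$.

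By Lemma~\ref{L:D} below, $D$ is convex and nonincreasing. Jensen's inequality and \eqref{E:sum} now give
\[
1-F\le Np-\frac12\sum_{i=1}^ND(x_i)\le Np-\frac N2D(1/N),
\]
which is \eqref{E:key}.

\medskip\noindent\emph{Step 4: conclusion.}
Assume that $\frac1{2(N-1)}\le p\le\frac8{9(N-1)}$ or that $p=1/N$. Set
\[
u_*=\frac{(\sqrt{2N-2}-N\sqrt p)^2}{N-2},\qquad \tau=\sqrt{(2N-2)p}\ge1.
\]
In the first case $\sqrt{(2N-2)/p}\ge\frac32(N-1)>N$, and so
\[
\frac{u_*}p\ge\frac{(N-3)^2}{4(N-2)}\ge\frac18.
\]
In the second case $u_*=(N-2)/(\sqrt{2N-2}+\sqrt N)^2\ge(N-2)/(6N)\ge p/8$. In both cases $N\sqrt p<\sqrt{2N-2}$, and therefore
\[
\sqrt{(N-2)p}-\sqrt{u_*}=\sqrt{\frac{2N-2}{N-2}}\,(\tau-1)\ge0.
\]
Substituting $p=\tau^2/(2N-2)$ and expanding, we find that the right-hand side of \eqref{E:key} at $u=u_*$ is
\begin{equation}\label{E:identity}
Np-\frac{N(\tau-1)^2}{N-2}=1-u_*.
\end{equation}

Now let $X$ be a log-concave random vector in $\R^d$, and let $\ell_1,\dots,\ell_N$ be nonconstant affine functions with $\Pr(\ell_i(X)>0)\le p$. Suppose that the uncovered measure $F_0=\Pr(\ell_i(X)\le0\text{ for all }i)$ is smaller than $u_*$. Let $G$ be an independent standard Gaussian vector in $\R^N$. For $\varepsilon>0$, the vector $Y^\varepsilon=(\ell_i(X))_{i\le N}+\varepsilon G$ has a positive log-concave density. Since hyperplanes have measure zero, as $\varepsilon\to0$ we have
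\[
\Pr(Y^\varepsilon\le0)\to F_0,\qquad p_\varepsilon:=\max\bigl\{p,\max_i\Pr(Y_i^\varepsilon>0)\bigr\}\to p.
\]
For small $\varepsilon$ we may apply \eqref{E:key} to $Y^\varepsilon$, with $p_\varepsilon$ in place of $p$ and with $u=\max\{u_*,p_\varepsilon/8\}$. In the limit, \eqref{E:identity} gives $1-F_0\le1-u_*$, a contradiction. Thus $F_0\ge u_*$, which is the asserted upper bound. For $p=1/N$ we have $u_*\to(\sqrt2-1)^2$, and the last inequality of \eqref{E:one} follows. \qed

\subsection{A Technical Lemma and the Proofs of Lemmas \ref{L:pair} and \ref{L:single}}

\begin{lemma}\label{L:D}
If $u\ge p/8>0$, then the function $D$ in \eqref{E:D} is convex and nonincreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Both $D$ and $D'$ vanish at $x_*$, so it is enough to prove that $D''\ge0$ on $(0,x_*)$. Put $t=x/(1-x)\in(0,1)$ and $w=\sqrt{t(1-t)}$. Then $D(x)=g(t)$, where
\[
g(t)=p(1-t)+ut-2\sqrt{pu}\,w,\qquad
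g'(t)=u-p-\sqrt{pu}\,\frac{1-2t}w,\qquad g''(t)=\frac{\sqrt{pu}}{2w^3}.
\]
Since $dt/dx=(1+t)^2$, we have
\[
D''(x)=(1+t)^3\bigl[(1+t)g''(t)+2g'(t)\bigr]
=\frac{(1+t)^3\sqrt{pu}}{2w^3}\Bigl[1-3t+12t^2-8t^3-4w^3\,\frac{p-u}{\sqrt{pu}}\Bigr].
\]
The hypothesis gives $(p-u)/\sqrt{pu}\le7/\sqrt8$. Write $t=z/(1+z)$ and $z=y^2/2$, with $y>0$. After multiplication by $(1+z)^3$, the last bracket is at least
\[
1+9z^2+2z^3-7\sqrt2\,z^{3/2}=\tfrac14\bigl(4+9y^4+y^6-14y^3\bigr).
\]
This is nonnegative, by the arithmetic--geometric mean inequality for four copies of $1$, nine copies of $y^4$ and one copy of $y^6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:pair}]
Let $C\subset\R^2$ be the star body with radial function $\theta\mapsto(2\int_0^\infty f(\rho\theta)\rho\,d\rho)^{1/2}$. By Lemma~\ref{L:Ball}, it is a convex body with the origin in its interior. By polar integration, the integral of $f$ over a cone with apex at the origin equals the area of the part of $C$ in that cone.

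Let $\alpha_1e_1$ and $\alpha_2e_2$ be the boundary points of $C$ on the positive axes, and take $r=\alpha_2/\alpha_1$. Rescaling the two coordinates does not change ratios of areas, so we may assume that $\alpha_1=\alpha_2=r=1$. The part of $C$ in the positive quadrant then has area at least $1/2$.

If $y\in C$ and $y_1>0\ge y_2$, then the segment from $y$ to $e_2$ meets the first axis at the point $\frac{y_1}{1-y_2}e_1$. This point belongs to $C$, and so $y_1+y_2\le1$. The part of $C$ in the first wedge is thus contained in the triangle with vertices $0$, $e_1$ and $\frac1{1-a}(1,-a)$, whose area is $\frac12\cdot\frac a{1-a}$. The second wedge is treated in the same way.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:single}]
Write the density of $Y$ as $f(t,z)$, where $t=y_i$ and $z=(y_l)_{l\ne i}$. Define
\[
H(t,s)=\int_{\{z:\ z_l\le-r_ls\text{ for all }l\ne i\}}f(t,z)\,dz\qquad\text{for }s\ge-1,
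\]
and $H(t,s)=0$ for $s<-1$. This function is log-concave by Pr\'ekopa's theorem, and it is positive near the origin. Its integral is $\E(T+1)_+<\infty$. By Lemma~\ref{L:Ball}, the function
\[
\varphi(t,s)=\Bigl(\int_0^\infty H(\rho t,\rho s)\,d\rho\Bigr)^{-1}
\]
is positively homogeneous and subadditive. By the definition of $H$,
\[
\frac1{\varphi(-1,1)}=\Pr(-T<Y_i<0),\qquad
\frac1{\varphi(1,a)}=\Pr(0<aY_i\le T),\qquad
\frac1{\varphi(-1,0)}=F.
\]
It remains to apply $\varphi$ to the identity $a(-1,1)=(1,a)+(1+a)(-1,0)$.
\end{proof}

\section{Proofs of Theorems \ref{T:convex} and \ref{T:slabs}}\label{S:corr}

Throughout this section, $X$ is a random vector with the log-concave law $\mu$.

\subsection{Convex Sets}

We first show that Markov's inequality can be multiplied over convex functions of $X$ as if they were independent.

\begin{lemma}\label{L:Markov}
Let $g_1,\dots,g_N:\R^d\to[0,\infty)$ be convex, and suppose that $\E g_i(X)\le m_i$, where $0<m_i<1$. Then
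\[
\Pr\bigl(g_i(X)\le1\text{ for all }i\bigr)\ge\prod_{i=1}^N(1-m_i).
\]
\end{lemma}

\begin{proof}
The function $\Phi(s)=\Pr(g_i(X)\le s_i\text{ for all }i)$ is nondecreasing in each variable, and it is log-concave by Pr\'ekopa's theorem. The point $\E X$ is interior to the support of $\mu$, and $g_i(\E X)\le m_i<1$. Hence $\Phi$ is positive near $\one$. A supergradient $\beta\ge0$ of $\ln\Phi$ at $\one$ gives
\begin{equation}\label{E:tangent}
\Phi(s)\le\Phi(\one)\,e^{\langle\beta,s-\one\rangle}\qquad\text{for all }s.
\end{equation}
For $\lambda_i>\beta_i$, Jensen's inequality and Fubini's theorem yield
\[
e^{-\sum\lambda_im_i}\le\E e^{-\sum\lambda_ig_i(X)}
=\int_{[0,\infty)^N}\Phi(s)\prod_i\lambda_ie^{-\lambda_is_i}\,ds
\le\Phi(\one)\prod_i\frac{e^{-\beta_i}}{1-\beta_i/\lambda_i}.
\]
Thus $\Phi(\one)\ge\prod_ie^{\beta_i-\lambda_im_i}(1-\beta_i/\lambda_i)$. If $\beta_i>0$, the choice $\lambda_i=\beta_i/m_i$ makes the $i$th factor equal to $1-m_i$. If $\beta_i=0$, the factor tends to $1$ as $\lambda_i\to0$.
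\end{proof}

\begin{lemma}\label{L:weights}
For every convex set $K$ with $\mu(K)>0$ and every $\varepsilon>0$, there is a convex function $g:\R^d\to[0,\infty)$ such that $\mu(\{g\le1\}\setminus K)=0$ and $\E g(X)\le e(1-\mu(K))+\varepsilon$.
\end{lemma}

\begin{proof}
Approximating $K$ from inside, we may assume that $K=\{\ell_1\le0,\dots,\ell_k\le0\}$, where the $\ell_v$ are nonconstant affine functions defining distinct halfspaces. We may discard those with $\mu(\ell_v>0)=0$. If none remain, take $g=0$. Otherwise, for $s\in(0,\infty)^k$, put
\[
g_s=\bigl(1+\max_vs_v\ell_v\bigr)_+,\qquad J(s)=\E g_s(X)-\frac\varepsilon k\sum_{v=1}^k\ln s_v.
\]
Note that $\{g_s\le1\}=K$. Since $\E g_s(X)\ge\frac1k\sum_vs_v\,\E[\ell_v(X)_+]$, and each of the last expectations is positive, $J$ attains its minimum at some $s\in(0,\infty)^k$.

For this $s$, the sets $A_v=\{g_s=1+s_v\ell_v\}$ are convex, they overlap only in null sets, and they cover $\{g_s>0\}$. Differentiating under the integral, which is justified by dominated convergence, we obtain
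\[
s_v\int_{A_v}\ell_v\,d\mu=\frac\varepsilon k>0\qquad(v=1,\dots,k).
\]
So $\ell_v$ has positive mean under the log-concave measure $\mu(\,\cdot\mid A_v)$. Gr\"unbaum's inequality gives $\mu(A_v)\le e\,\mu(A_v\cap\{\ell_v>0\})\le e\,\mu(A_v\setminus K)$. Therefore
\[
\E g_s(X)=\sum_{v=1}^k\Bigl(\mu(A_v)+\frac\varepsilon k\Bigr)\le e(1-\mu(K))+\varepsilon.\qedhere
\]
\end{proof}

To prove \eqref{E:convex}, we may assume that every $p_i<1/e$. Apply Lemma~\ref{L:weights} to each $K_i$, apply Lemma~\ref{L:Markov} with $m_i=ep_i+\varepsilon$, and let $\varepsilon\to0$. In particular $1-V_N(p)\ge(1-ep)^N$, which is one half of \eqref{E:rate}. The other half is proved in the Appendix. \qed

\subsection{Symmetric Slabs}

We reduce \eqref{E:slabs} to the following one-dimensional statement.

\begin{lemma}\label{L:interval}
Let $Y$ be a real random variable with an even log-concave density, and suppose that $q=\Pr(|Y|\le1)<1$. For all $\beta\ge0$ and $\varepsilon>0$ there is a random bounded interval $I$ such that the function $Z(y)=\Pr(y\in I)$ satisfies
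\begin{equation}\label{E:interval}
\E\ln Z(Y)-\ln\E e^{\beta(|I|/2-1)}\ge e\ln q-\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}[Proof of \eqref{E:slabs}]
Discard the slabs of measure one. Write $S_i=\{x:|\langle x,v_i\rangle|\le1\}$ and $Y_i=\langle X,v_i\rangle$. The function $\Phi(s)=\Pr(|Y_i|\le s_i\text{ for all }i)$ is log-concave, nondecreasing in each variable, and positive on $(0,\infty)^N$. Hence it satisfies \eqref{E:tangent} for some $\beta\ge0$.

The probability that $(Y_i)_{i\le N}$ lies in a box with prescribed side lengths is an even log-concave function of the center of the box. It is therefore largest when the center is the origin. Thus, for any bounded intervals $I_1,\dots,I_N$,
\[
\Pr(Y_i\in I_i\text{ for all }i)\le\Phi(\one)\prod_ie^{\beta_i(|I_i|/2-1)}.
\]
Choose the $I_i$ independently of each other and of $X$, with the laws given by Lemma~\ref{L:interval} for $(Y_i,\beta_i)$. Averaging over the intervals and using Jensen's inequality, we get
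\[
\exp\Bigl(\sum_i\E\ln Z_i(Y_i)\Bigr)\le\E\prod_iZ_i(Y_i)\le\Phi(\one)\prod_i\E e^{\beta_i(|I_i|/2-1)}.
\]
By \eqref{E:interval}, $\Phi(\one)\ge e^{-N\varepsilon}\prod_i\mu(S_i)^e$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:interval}]
Put $p=1-q$.

\medskip\noindent\emph{Case 1: $p\ge4/9$.}
Let $I=[Y'-1,Y'+1]$, where $Y'$ is an independent copy of $Y$. The second term in \eqref{E:interval} then vanishes. The function $Z/2$ is the density of $W=Y+U$, where $U$ is uniform on $[-1,1]$ and independent of $Y$. Hence $V=-\ln Z$ is even and convex, and $V(0)=-\ln q$. By Jensen's inequality, convexity and integration by parts,
\[
\E V(Y)\le\E V(W)\le V(0)+\E[WV'(W)]\le V(0)+1.
\]
So $\E\ln Z(Y)\ge\ln q-1$. This is at least $e\ln q$, because $q\le5/9$ and $(e-1)\ln(9/5)>1$.

\medskip\noindent\emph{Case 2: $0<p<4/9$.}
Let $L=\ln(1/p)$. Define $t=t(p)$ by $t=ep$ if $p\le1/e$, and $t=1/L$ if $p>1/e$. In both cases $ep\le t<2$. We claim that there is $b\in[0,1)$ with
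\begin{equation}\label{E:tail}
\E(|Y|-b)_+\le(1-b)\,t.
\end{equation}
The function $y\mapsto\Pr(|Y|>y)$ is log-concave on $[0,\infty)$. It is therefore bounded by a tangent exponential $pe^{-h(y-1)}$, and evaluation at $y=0$ shows that $h\ge L$. If $h\ge1$, take $b=1-1/h$. Integrating the bound over $[b,\infty)$ gives $\E(|Y|-b)_+\le ep(1-b)$. If $h<1$, then $p>1/e$, and we take $b=0$:
\[
\E|Y|\le\int_0^\infty\min\{1,pe^{-h(y-1)}\}\,dy=1+\frac{1-L}h\le\frac1L.
\]
This proves \eqref{E:tail}.

Now let $U$ be uniform on $(0,1)$. For $\lambda>0$, set
\[
I=\bigl[-b+\lambda^{-1}\ln U,\ \ b-\lambda^{-1}\ln(1-U)\bigr].
\]
Then $Z(y)=e^{-\lambda(|y|-b)_+}$. By \eqref{E:tail}, the left-hand side of \eqref{E:interval} is at least
\[
(1-b)(\beta-\lambda t)-\Lambda(\beta/\lambda),\qquad\text{where}\quad\Lambda(s):=\ln\E\bigl[(U(1-U))^{-s/2}\bigr].
\]
If $\beta=0$, this is at least $-\varepsilon$ for small $\lambda$. If $\beta>0$, the choice $\lambda=\beta/t$ makes it equal to $-\Lambda(t)$. It remains to show that
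\begin{equation}\label{E:Lambda}
\Lambda(t(p))\le-e\ln(1-p)\qquad\text{for }0<p\le4/9.
\end{equation}

For $0\le s<2$ and $z=1-s/2\in(0,1]$, we have $\Lambda(s)=2\ln\Gamma(z)-\ln\Gamma(2z)$. The recurrence and duplication formulas for the digamma function $\psi$ give
\[
\Lambda'(s)=\psi(2z)-\psi(z)=\frac1{2z}+\Bigl[\ln2-\frac{\psi(z+1)-\psi(z+\frac12)}2\Bigr].
\]
As $\psi$ is concave, the bracket increases with $z$, and it equals $1/2$ at $z=1$. Integrating, we obtain
\[
\Lambda(s)\le\omega(s):=\frac s2-\ln\Bigl(1-\frac s2\Bigr).
\]
The function $-e\ln(1-s/e)-\omega(s)$ vanishes at $s=0$, and its derivative $\frac s{e-s}-\frac s{4-2s}$ is nonnegative on $[0,1]$. This proves \eqref{E:Lambda} for $p\le1/e$.

On $[1/e,4/9]$, the function $t(p)=1/\ln(1/p)$ is convex, and hence so is $\omega(t(p))$. The values of the latter at the two endpoints are $1.193\ldots$ and $1.575\ldots$. The tangent line to the convex function $-e\ln(1-p)$ at $p=2/5$ takes the larger values $1.243\ldots$ and $1.589\ldots$ at these endpoints. This line therefore separates the two functions on the whole interval, and \eqref{E:Lambda} follows.
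\end{proof}

\appendix
\section{Appendix}

\subsection{Sharpness in Theorems \ref{T:main} and \ref{T:convex}}

We begin with the proof of \eqref{E:family}. The function
\[
\mathcal L(x)=x_{(1)}+\dots+x_{(j)}+(\kappa-j)x_{(j+1)}
\]
is the minimum of the linear forms whose coefficients are the permutations of $(1,\dots,1,\kappa-j,0,\dots,0)$, with $j$ initial ones. These forms average to $\frac\kappa N\sum x_i$. Since $\kappa<N$, they all agree at $x$ only if the coordinates of $x$ are equal. Hence $\mathcal C=\{\mathcal L\ge0\}$ is a polyhedral cone, it contains the positive orthant, and $\sum x_i>0$ on $\mathcal C\setminus\{0\}$. Its base $P_{N,\kappa}$ is therefore a polytope of dimension $N-1$. Ratios of volumes in the base equal the ratios of the masses of the corresponding cones under $e^{-\sum x_i}dx$. The positive orthant has mass one.

Put $\xi=x_{(j+1)}$. There are $N\binom{N-1}j$ ways to choose the index of $\xi$ and the indices of the $j$ smaller coordinates. Write these smaller coordinates as $\xi-z_1,\dots,\xi-z_j$, with $z\ge0$. The condition $x\in\mathcal C$ becomes $\sum z_l\le\kappa\xi$. After integrating out the $N-j-1$ larger coordinates, we see that each choice contributes the mass
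\[
\int_{z\ge0}\int_{\kappa\xi\ge\sum z_l}e^{-N\xi+\sum z_l}\,d\xi\,dz=\frac1N\Bigl(\frac\kappa{N-\kappa}\Bigr)^j.
\]
This proves the formula for $F$.

Since $\xi\ge0$ on $\mathcal C$, only the $j$ smaller coordinates can be negative. On the part where $z_1>\xi$, replace $z_1$ by $z_1+\xi$. We obtain the same integral with $N-1$ and $\kappa-1$ in place of $N$ and $\kappa$, so this part has mass $\frac1{N-1}\bigl(\frac{\kappa-1}{N-\kappa}\bigr)^j$. The expected number of negative coordinates is thus
\[
Np=j\cdot\frac N{N-1}\Bigl(\frac{\kappa-1}\kappa\Bigr)^j,
\]
and \eqref{E:family} is proved. We use it in four cases.

\begin{itemize}
\item Let $j=1$ and $1<\kappa\le2$. Then $p$ runs through $(0,\frac1{2(N-1)}]$, and $F=1-Np$.

\item Let $j=2$ and $2\le\kappa\le3$. Then $p$ runs through $[\frac1{2(N-1)},\frac8{9(N-1)}]$. Substituting $1/\kappa=1-\sqrt{(N-1)p/2}$ gives $F=(\sqrt{2N-2}-N\sqrt p)^2/(N-2)$, as required in \eqref{E:main}.

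\item Let $j=3$ and $N\ge9$, and choose $\kappa\in[3,4]$ with $(1-1/\kappa)^3=(N-1)/(3N)$. Then $p=1/N$ and $F\to6(1-3^{-1/3})^3$. This is the first inequality of \eqref{E:one}.

\item Fix $0<p<1/e$, and let $\alpha=ep$ and $\kappa=j=\lfloor\alpha(N-1)\rfloor$, with $N$ large. As $(1-1/j)^j\le1/e$, each cap contains at most a proportion $p$ of the volume. By Stirling's formula,
\[
F^{1/N}\longrightarrow\alpha^\alpha(1-\alpha)^{1-\alpha}\Bigl(\frac{1-\alpha}\alpha\Bigr)^\alpha=1-ep.
\]
This completes the proof of \eqref{E:rate}.\qed
\end{itemize}

\subsection{Sharpness in Theorem \ref{T:slabs}}

For $2\le k\le N$, let $\Omega\subset\R^N$ be the set of points at which the $k$ largest of the numbers $|x_i|$ have sum at most $k$. This is a symmetric convex body. It contains the cube $[-1,1]^N$, which is the intersection of the slabs $S_i=\{|x_i|\le1\}$.

In the positive orthant, let $\xi$ be the $k$th largest coordinate, and write the larger ones as $\xi+z_1,\dots,\xi+z_{k-1}$. The condition defining $\Omega$ becomes $\sum z_l\le k(1-\xi)$. Hence
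\[
\frac{\vol_N(\Omega)}{2^N}=N\binom{N-1}{k-1}\int_0^1\xi^{N-k}\,\frac{k^{k-1}(1-\xi)^{k-1}}{(k-1)!}\,d\xi=\frac{k^k}{k!}.
\]
For each $\xi\in(0,1)$, the condition $z_l>1-\xi$ cuts a proportion $(1-1/k)^{k-1}$ from the simplex of admissible $z$. So the expected number of slabs missed by a uniform point of $\Omega$ is
\[
(k-1)(1-1/k)^{k-1}=k(1-1/k)^k\le k/e.
\]
If \eqref{E:slabs} holds for all of these bodies with an exponent $c>0$ in place of $e$, then
\[
\frac{k!}{k^k}\ge\Bigl(1-\frac k{eN}\Bigr)^{cN}\longrightarrow e^{-ck/e}\qquad\text{as }N\to\infty.
\]
Since $(k!/k^k)^{1/k}\to1/e$ as $k\to\infty$, we conclude that $c\ge e$. \qed

\end{document}
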